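\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\Ball}{B_2^d}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\textbf{The Dimension Cost of Highly Smooth Strongly Convex Zeroth-Order Optimization at Every Interaction Order}}
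\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function on $\R^d$ has interaction order $m$ if it is a sum of terms that each involve at most $m$ coordinates. We determine how this order governs the cost of minimizing a smooth strongly convex function from values corrupted by independent Gaussian noise. Fix a smoothness order $\beta>2$, measured in operator norm, and keep the other class constants independent of $d$ and $m$. The minimax objective error after $T$ queries is
\[
 \Theta_\beta\!\left(\min\left\{1,\left(\frac DT\right)^{(\beta-1)/\beta}\right\}\right),
 \qquad
 D=\min\left\{m^2d^{\frac{\beta}{\beta-1}},\ m^{2-\frac4\beta}d^{1+\frac2\beta},\ d^2\right\},
\]
for all $1\le m\le d$, provided that $\beta\le3$ or $T\ge d^{\max\{2,\beta/2\}}$. If the objective is also a quadratic plus a $1$-Lipschitz function, the formula holds for every $\beta>2$ and every budget. Previous work settled the additive case $m=1$ and the unrestricted case $m=d$. Our result shows that unknown interactions of any bounded order cost only a constant factor more than no interactions, and that the quadratic dimension cost can be avoided exactly when $m=o(\sqrt d)$. The upper bound uses two-point gradient estimators that extrapolate in the probability of perturbing a coordinate. The lower bound covers all adaptive algorithms and all budgets. It is obtained by truncating the power series of the reciprocal of an additive function.
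\end{abstract}

\section{Introduction}\label{sec:intro}

We study problems of the form
\begin{equation}\label{eq:problem}
 \min_{x\in\R^d}f(x),
 \qquad
 f(x)=\sum_{S\subseteq\{1,\dots,d\},\ |S|\le m}f_S(x_S).
\end{equation}
The sum $f$ is strongly convex, has a bounded Hessian, and is smooth of order $\beta>2$. An algorithm may request $T$ values of $f$, each corrupted by independent $N(0,1)$ noise. It knows the \emph{interaction order} $m$, but it does not know which terms are present and cannot observe them separately. Nothing is assumed about the number or size of the terms. We ask how the minimax objective error $\cE_{\beta,m}(T,d)$ depends on $m$. Section~\ref{sec:setup} specifies the model.

The question arises from a recent negative result. \citet{zhang2026} proved that, without structural assumptions, reaching error $\eps$ takes $\Theta_\beta(d^2\eps^{-\beta/(\beta-1)})$ queries. No fixed amount of smoothness removes the factor $d^2$, so any improvement in high dimension has to come from structure. Decompositions such as \eqref{eq:problem} are among the most common forms of structure. They describe pairwise energies, finite-element objectives, and empirical risks whose examples have at most $m$ nonzero features.

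For additive objectives the factor $d^2$ drops to $d^{\beta/(\beta-1)}$ \citep{akhavan2025additive}. Once two coordinates may interact, however, the available results give only the general bracket of \citet{akhavan2024}: for large budgets,
\begin{equation}\label{eq:bracket}
 \Omega_\beta\!\left(d\,T^{-\frac{\beta-1}{\beta}}\right)
 \le\cE_{\beta,m}(T,d)\le
 O_\beta\!\left(d^{2-\frac2\beta}T^{-\frac{\beta-1}{\beta}}\right).
\end{equation}
The lower bound of \citet{zhang2026} does not narrow this bracket, because its radial cutoff couples all $d$ coordinates. Even at $m=2$ there are about $d^2/2$ unknown terms, so it is conceivable that pairwise interactions already restore the quadratic cost.

We find the dimension factor for every $m$. Theorem~\ref{thm:main} shows that, when $\beta\le3$ or $T\ge d^{\max\{2,\beta/2\}}$,
\begin{equation}\label{eq:intro-rate}
 \cE_{\beta,m}(T,d)=\Theta_\beta\!\left(\min\left\{1,(D/T)^{\frac{\beta-1}{\beta}}\right\}\right),
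\end{equation}
where
\begin{equation}\label{eq:D}
 D=
 \begin{cases}
 m^2\,d^{\frac{\beta}{\beta-1}},&1\le m\le d^{\frac{\beta-2}{4\beta-4}},\\[2pt]
 m^{2-\frac4\beta}\,d^{1+\frac2\beta},&d^{\frac{\beta-2}{4\beta-4}}\le m\le\sqrt d,\\[2pt]
 d^2,&\sqrt d\le m\le d.
 \end{cases}
\end{equation}
The constants depend only on $\beta$, and no logarithms are hidden. The budget condition is unnecessary for objectives that are a quadratic plus a $1$-Lipschitz function, such as ridge-regularized Lipschitz losses.

For bounded $m$, the factor $D$ is the additive one. It approaches $d$ as $\beta$ grows, although the objective may have of order $d^m$ unknown terms. At the other end, interactions among $\sqrt d$ coordinates are already as hard as arbitrary interactions. Between these cases lie two different power laws. For a Lipschitz Hessian, for instance, $D$ equals $m^2d^{3/2}$ up to $m=d^{1/8}$ and $m^{2/3}d^{5/3}$ from there to $m=d^{1/2}$. Table~\ref{tab:comparison} compares the result with earlier bounds.

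\begin{table}[t]
\centering
\caption{The factor multiplying $\eps^{-\beta/(\beta-1)}$ in the number of noisy values needed for strongly convex optimization. The order $\beta>2$ is fixed, and $\eps$ is sufficiently small in terms of $d$. Each result is subject to the assumptions of the cited work.}
\label{tab:comparison}
\medskip
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llcc}
\toprule
Work&Interaction order&Upper bound&Lower bound\\
\midrule
\citet{akhavan2024}&unrestricted&$d^2$&$d^{\beta/(\beta-1)}$\\
\citet{akhavan2025additive}&$m=1$&$d^{\beta/(\beta-1)}$&$d^{\beta/(\beta-1)}$\\
\citet{zhang2026}&unrestricted&$d^2$&$d^2$\\
\midrule
\textbf{This paper}&$1\le m\le d$&
\multicolumn{2}{c}{$\min\{m^2d^{\beta/(\beta-1)},\ m^{2-4/\beta}d^{1+2/\beta},\ d^2\}$}\\
\bottomrule
\end{tabular}
\end{table}

The main difficulty in the lower bound is to localize a perturbation using only low-order terms. The perturbation must have a large gradient at the origin and must fade once about $d/m^2$ coordinates have moved. It must also level off along the hidden direction, since otherwise the fading violates the smoothness constraint. We obtain all three properties from the reciprocal of a complex additive function. The function depends on an auxiliary variable in the unit disk, and the $j$th Taylor coefficient of its reciprocal has interaction order $j$. A smooth truncation of the series enforces the order exactly and preserves the required estimates.

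The upper bound needs new estimators as well. Suppose that each coordinate is perturbed independently with probability $t$. The mean response is then a polynomial of degree $m$ in $t$, which can be continued stably over a distance of order $1/m^2$. Continuing it to probability zero isolates individual coordinates, even though a typical query moves about $d/m^2$ of them. This gives the first line of \eqref{eq:D}. Continuing it to signed probabilities undoes the blur caused by a dense Gaussian perturbation, and gives the second line.

Section~\ref{sec:setup} states the results, including a sharp rate for gradient estimation without convexity. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds. Section~\ref{sec:scope} describes extensions and limitations, and the appendices contain the analytic estimates.

\section{Related Works}

\paragraph{Higher-order smoothness and dimension dependence.}
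The budget exponent $(\beta-1)/\beta$ goes back to \citet{fabian1967} and \citet{polyak1990}. The dependence on dimension was studied by \citet{bach2016} and \citet{akhavan2020,akhavan2024}, and was settled for the operator-norm class by \citet{zhang2026}. \citet{loginov2026} also study rounds and admissible noise for highly smooth objectives. We use the normalization of \citet{zhang2026}, their method of summing neighboring signals before applying Assouad's lemma, and their bound for biased stochastic gradient descent. Our hard functions and gradient estimators are different.

\paragraph{Structured objectives.}
Problem \eqref{eq:problem} is called partially separable in numerical optimization \citep{griewank1982}. \citet{colson2005} exploit a known decomposition in derivative-free methods. The same parameter $m$ controls the speedup of parallel coordinate descent \citep{richtarik2016} and the rate of nonparametric regression with interactions \citep{stone1994}. For noisy values, the closest result is the additive theorem of \citet{akhavan2025additive}. Sparsity \citep{wang2018} and Frobenius-norm smoothness \citep{yu2024} also reduce the dimension cost, but neither is implied by a bound on $m$.

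\paragraph{Polynomial methods.}
Averaging a low-order function to obtain a univariate polynomial is a standard device in complexity theory. \citet{nisan1994} used it to show that approximating OR requires degree of order $\sqrt d$, and the same phenomenon underlies our threshold. \citet{cortez2022} extrapolate in a treatment probability to estimate causal effects under unknown low-order interference. \citet{cook1994} remove measurement error by extrapolating to a negative amount of added noise. Our estimators combine these ideas with higher-order cancellation.

Our hard function was suggested by the mean-estimation algorithm of \citet{kothari2023}, which runs Grover's iteration with complex phases, and by the fact that quantum query algorithms produce low-degree polynomials \citep{beals2001}. The proof uses no quantum computation.

\section{Problem formulation and main result}\label{sec:setup}

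Fix $\beta>2$ and put
\[
 k=\lceil\beta\rceil-1\ge2,\qquad \alpha=\beta-k\in(0,1],\qquad p=\frac{\beta-1}{\beta}.
\]
Vectors carry the Euclidean norm, multilinear forms carry the operator norm, and $\Ball$ is the closed unit ball. For $f\in C^k(\R^d)$, let
\[
 [f]_\beta=\sup_{x\ne y}\frac{\norm{D^kf(x)-D^kf(y)}}{\norm{x-y}^\alpha}.
\]
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\beta$.

A function has \emph{order $m$} if it admits a decomposition \eqref{eq:problem}, so the classes increase with $m$. Let $x^A$ denote $x$ with the coordinates outside $A$ set to zero. By inclusion--exclusion, one may always take
\[
 f_S(x_S)=\sum_{A\subseteq S}(-1)^{|S\setminus A|}f(x^A).
\]
These terms inherit differentiability and polynomial growth from $f$. Derivatives, translations and Gaussian averages can therefore be computed term by term, and they preserve the order.

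\begin{definition}[Function classes]\label{def:class}
The class $\cF_{\beta,m}(d)$ consists of the functions $f\in C^k(\R^d)$ of order $m$ that satisfy
\[
 I\preceq\nabla^2f(x)\preceq3I\quad(x\in\R^d),\qquad [f]_\beta\le1,
\]
and whose minimizer lies in $\Ball$. The subclass $\cF^\circ_{\beta,m}(d)$ contains those members that are the sum of a quadratic polynomial and a $1$-Lipschitz function. Finally, $\cG_{\beta,m}(d)$ is the class of all $1$-Lipschitz $f\in C^k(\R^d)$ of order $m$ with $[f]_\beta\le1$.
\end{definition}

The class $\cF_{\beta,d}(d)$ is the one studied by \citet{zhang2026}. A query at any $x\in\R^d$ returns $Y(x)=f(x)+\xi$, where $\xi\sim N(0,1)$ is independent of the past. Algorithms may be randomized and adaptive. Define
\[
 \cE_{\beta,m}(T,d)=\inf_{\text{algorithms with}\ \le T\ \text{queries}}\ \sup_{f\in\cF_{\beta,m}(d)}\E\bigl[f(\widehat x)-\min f\bigr],
\]
and define $\cE^\circ_{\beta,m}(T,d)$ in the same way over $\cF^\circ_{\beta,m}(d)$. With $D$ as in \eqref{eq:D}, write
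\[
 r_T=\min\{1,(D/T)^p\}.
\]

\begin{theorem}[Minimax rate at every interaction order]\label{thm:main}
Fix $\beta>2$. For all integers $1\le m\le d$ and $T\ge1$,
\begin{equation}\label{eq:main}
 \cE^\circ_{\beta,m}(T,d)\asymp r_T,
 \qquad
 r_T\lesssim\cE_{\beta,m}(T,d)\lesssim r_T+\frac{m\,d^{3/2}}T.
\end{equation}
Moreover, $\cE_{\beta,m}(T,d)\asymp r_T$ if $\beta\le3$, or $T\ge d^{\max\{2,\beta/2\}}$, or $m\ge\sqrt d$.
\end{theorem}

\begin{corollary}[Query complexity]\label{cor:query}
There is $\eps_\beta>0$ such that, for $0<\eps\le\eps_\beta$, the least budget $Q$ with $\cE_{\beta,m}(Q,d)\le\eps$ satisfies
\[
 D\,\eps^{-\frac\beta{\beta-1}}\lesssim Q\lesssim D\,\eps^{-\frac\beta{\beta-1}}+m\,d^{3/2}\eps^{-1}.
\]
The last term can be omitted if $\beta\le3$, or if the class is replaced by $\cF^\circ_{\beta,m}(d)$. For every fixed $\beta>2$ and $\eps\le\eps_\beta$, as $d\to\infty$, we have $Q=o(d^2)$ if and only if $m=o(\sqrt d)$.
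\end{corollary}

\begin{proof}
Take $\eps_\beta$ smaller than the constant in the lower bound of \eqref{eq:main}, and solve the bounds for $T$. For the last assertion, note that
\[
 \min\{1,m^2/d\}\le D/d^2\le(m^2/d)^{1-2/\beta},
 \qquad m\,d^{3/2}/d^2=m/\sqrt d.\qedhere
\]
\end{proof}

The same factor governs the estimation of a single gradient, for all budgets and without convexity.

\begin{theorem}[Gradient estimation]\label{thm:gradient}
Fix $\beta>2$. For all integers $1\le m\le\sqrt d$ and $T\ge1$,
\[
 \inf_{\text{algorithms with}\ \le T\ \text{queries}}\ \sup_{f\in\cG_{\beta,m}(d)}\E\norm{\widehat g-\nabla f(0)}^2\asymp r_T.
\]
\end{theorem}

\paragraph{Reduction to $m\le\sqrt d$.}
Theorem~3.2 of \citet{zhang2026} gives $\cE_{\beta,d}(T,d)\lesssim\min\{1,(d^2/T)^p\}$ for all $d$ and $T$. This is our upper bound when $m\ge\sqrt d$. The lower bound in that range follows from the case $m=\lfloor\sqrt d\rfloor$, where $D\ge d^2/4$. From now on we assume $m\le\sqrt d$ and set
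\begin{equation}\label{eq:parameters}
 n=\frac d{m^2}\ge1,\qquad b=\min\{\sqrt d,\ n^p\},\qquad
 h_*=\left(\frac{m^2d}{b^2T}\right)^{1/(2\beta)}.
\end{equation}
Since $p>1/2$ and $n\le d$, these quantities satisfy
\begin{equation}\label{eq:relations}
 \sqrt n\le b\le n^p,\qquad
 D=m^2d\,b^{2/(\beta-1)},\qquad
 b^2h_*^{2\beta-2}=\frac{m^2d}{Th_*^2}=\left(\frac DT\right)^p.
\end{equation}

\section{Matching lower bound}\label{sec:lower}

We first construct a single profile of order $m$. Reflecting its coordinates then produces a hypercube of objectives that are hard to distinguish.

Fix an even $C^\infty$ function $\chi:\R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Put $\omega=b/\sqrt d\in(0,1]$. For complex $w$ with $|w|<1$, define
\begin{equation}\label{eq:Gamma}
 z=\ii m\,\frac{1-w}{1+w},
 \qquad
 \Gamma_w(x)=z+\frac{m^2+z^2}{d}\sum_{i=1}^d\frac{\omega x_i+zx_i^2}{1-z^2x_i^2}.
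\end{equation}
Here $\Im z>0$, so no denominator vanishes for real $x$. In terms of
\[
 g_z(y)=\frac{z+m^2y}{1-zy}=z+(m^2+z^2)\frac{y}{1-zy},\qquad y\in\R,
\]
we have
\begin{equation}\label{eq:positive}
 \Gamma_w(x)=\frac1d\sum_{i=1}^d\left[\frac{1+\omega}2g_z(x_i)+\frac{1-\omega}2g_z(-x_i)\right],
 \qquad
 \Im g_z(y)=\frac{(1+m^2y^2)\Im z}{|1-zy|^2}.
\end{equation}
Thus $\Im\Gamma_w(x)>0$, and $1/\Gamma_w(x)$ is holomorphic in $w$ on the unit disk. We expand it and truncate the series:
\begin{equation}\label{eq:profile}
 \frac1{\Gamma_w(x)}=\sum_{j\ge0}\Phi_j(x)w^j,
 \qquad
 F(x)=\Re\sum_{j=0}^m\chi\!\left(\frac j{m+1}\right)e^{-j/m}\,\Phi_j(x).
\end{equation}
Let $x^{(i)}$ denote $x$ with the sign of its $i$th coordinate reversed.

\begin{lemma}[A localized profile of order $m$]\label{lem:profile}
The function $F$ is smooth, has order $m$, and is invariant under permutations of the coordinates. For every $x\in\R^d$,
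\begin{gather}
 \norm{\nabla F(x)}\lesssim\frac bn,\qquad
 \norm{\nabla^2F(x)}\lesssim\frac{b^2}{n^2},\qquad
 [F]_\beta\lesssim\frac1n,\label{eq:F-smooth}\\
 \norm{\nabla F(0)}\gtrsim\frac bn,\label{eq:F-slope}\\
 \sum_{i=1}^d\bigl(F(x)-F(x^{(i)})\bigr)^2\lesssim\frac{b^2}{nd}.\label{eq:F-flip}
\end{gather}
\end{lemma}

The proof is in Appendix~\ref{app:profile}. The order bound comes from the identity $\Gamma_0\equiv\ii m$. The estimates come from a lower bound on $\Im\Gamma_w(x)$ that grows once more than $n$ coordinates have moved.

Choose $h>0$ so that $b^2h^{2\beta-2}=r_T$. By \eqref{eq:relations},
\begin{equation}\label{eq:h-lower}
 h\le h_*,\qquad h\le b^{-1/(\beta-1)}.
\end{equation}
For a constant $a>0$ and $s\in\{-1,1\}^d$, define
\begin{equation}\label{eq:hard}
 u_s(x)=a\,n\,h^\beta F(s_1x_1/h,\dots,s_dx_d/h),
 \qquad
 f_s(x)=\norm x^2-u_s(x).
\end{equation}

\begin{lemma}[Admissibility and separation]\label{lem:admissible}
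If $a=a_\beta$ is small enough, then $u_s\in\cG_{\beta,m}(d)$ and $f_s\in\cF^\circ_{\beta,m}(d)$ for every $s$, and
\begin{equation}\label{eq:signal}
 \sum_{i=1}^d\bigl(u_s(x)-u_{s^{(i)}}(x)\bigr)^2\le\frac d{4T}\qquad(x\in\R^d).
\end{equation}
There are real numbers $\gamma_0,\gamma_1$, independent of $s$, such that $\nabla u_s(0)=\gamma_0s$, the minimizer of $f_s$ is $\gamma_1s$, and $d\gamma_0^2\asymp d\gamma_1^2\asymp r_T$.
\end{lemma}

\begin{proof}
Combining \eqref{eq:F-smooth}, \eqref{eq:h-lower} and $b\le n^p$ gives
\[
 \norm{\nabla u_s}\lesssim abh^{\beta-1}\le a,\qquad
 \norm{\nabla^2u_s}\lesssim\frac{ab^2h^{\beta-2}}n\le\frac{ab^{1/p}}n\le a,\qquad
 [u_s]_\beta\lesssim a.
\]
For small $a$, all three quantities are at most one. Then $u_s\in\cG_{\beta,m}(d)$ and $I\preceq\nabla^2f_s\preceq3I$. The function $\norm x^2$ is additive and has constant $k$th derivative, so $f_s$ has order $m$ and $[f_s]_\beta\le1$.

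For $s=(1,\dots,1)$, the function $f_s$ is permutation invariant. Its gradient at zero and its unique minimizer are therefore multiples of $s$. Reflection gives the stated forms for every $s$. The Hessian bounds imply $|\gamma_0|/3\le|\gamma_1|\le|\gamma_0|$, which places the minimizer in $\Ball$. By \eqref{eq:F-smooth} and \eqref{eq:F-slope}, $d\gamma_0^2\asymp a^2b^2h^{2\beta-2}=a^2r_T$.

Finally, \eqref{eq:F-flip} bounds the left side of \eqref{eq:signal} by a constant times
\[
 a^2n^2h^{2\beta}\frac{b^2}{nd}=\frac{a^2b^2h^{2\beta}}{m^2}\le\frac{a^2b^2h_*^{2\beta}}{m^2}=\frac{a^2d}T.
\]
Decreasing $a$ if necessary proves \eqref{eq:signal}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:gradient}]
We apply Assouad's method \citep{tsybakov2009} in the summed-signal form of \citet{zhang2026}. Fix an algorithm, which we may assume makes exactly $T$ queries $X_1,\dots,X_T$. Let $P_s$ be the law of its random seed and transcript under $f_s$. The chain rule for relative entropy and \eqref{eq:signal} give
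\[
 \frac1d\sum_{i=1}^d\operatorname{KL}(P_s\Vert P_{s^{(i)}})
 =\frac1{2d}\,\E_s\sum_{t=1}^T\sum_{i=1}^d\bigl(u_s(X_t)-u_{s^{(i)}}(X_t)\bigr)^2\le\frac18.
\]
By the inequalities of Pinsker and Jensen, the total variation distance between $P_s$ and $P_{s^{(i)}}$ is at most $1/4$ on average over $s$ and $i$. The two error probabilities of a test sum to at least one minus this distance. Hence, for uniform $s$, every estimate of $s$ has at least $3d/8$ wrong coordinates in expectation.

Estimate $s_i$ by the sign of $\widehat x_i/\gamma_1$. Each wrong sign contributes at least $\gamma_1^2$ to $\norm{\widehat x-\gamma_1s}^2$. Strong convexity now yields
\[
 2^{-d}\sum_s\E_s\bigl[f_s(\widehat x)-\min f_s\bigr]\ge\frac3{16}d\gamma_1^2\gtrsim r_T.
\]
Since $\cE^\circ_{\beta,m}\le\cE_{\beta,m}$, this proves both lower bounds in Theorem~\ref{thm:main}. For Theorem~\ref{thm:gradient}, use the family $(u_s)$, which has the same neighboring signals, and decode the signs of $\widehat g_i/\gamma_0$.
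\end{proof}

\section{Matching upper bound}\label{sec:upper}

We construct a two-point estimator with bias $O(bh^{\beta-1})$ and noise variance $O(m^2d/h^2)$. These are the two quantities balanced in \eqref{eq:relations}.

\subsection{Extrapolation in the perturbation probability}

\begin{lemma}[Stable extrapolation]\label{lem:extrapolation}
Let $A\ge0$, $m\ge1$ and $\tau=A/m^2$. There is a signed measure $\lambda$ on $I_m=[1/(4m^2),1/2]$ such that
\[
 \int P\,d\lambda=P(-\tau)\quad\text{whenever }\deg P\le m,
 \qquad
 \int(1+m^2t)\,|\lambda|(dt)\le C_A,
\]
where $C_A$ depends only on $A$.
\end{lemma}

Appendix~\ref{app:kernel} gives the measure explicitly. We write $\norm\lambda$ for its total variation.

Fix $h>0$. Each coordinate will receive a label $l\in\{0,\dots,k\}$ and a Gaussian perturbation with standard deviation $\sigma_l$. Set $\sigma_l=(l+1)h$ for $l\ge1$. We use two designs, each specifying $\sigma_0$ and two weight vectors $c,\rho\in\R^{k+1}$.
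\begin{itemize}
\item \emph{Sparse design, used when $\sqrt d\le n^p$.} Take $\sigma_0=0$ and $c_0=0$. Let $c_1,\dots,c_k$ be the Lagrange weights for evaluation at zero from the nodes $\sigma_1^2,\dots,\sigma_k^2$. Put $\rho=(1,0,\dots,0)$.
\item \emph{Dense design, used otherwise.} Take $\sigma_0=h/m$. Let $c_0,\dots,c_k$ be the Lagrange weights for evaluation at zero from the nodes $\sigma_0^2,\dots,\sigma_k^2$. Put $\rho=c$.
\end{itemize}
Explicitly, $c_l=\prod_{j\ne l}\sigma_j^2/(\sigma_j^2-\sigma_l^2)$, with the product taken over the nodes in use. In the dense design, every $c_l$ with $l\ge1$ contains the factor $\sigma_0^2/(\sigma_0^2-\sigma_l^2)=O(m^{-2})$. Thus, in both designs, for a constant $A_0$ depending only on $\beta$,
\begin{equation}\label{eq:weights}
 \sum_lc_l=\sum_l\rho_l=1,\qquad |c_l|\lesssim1,\qquad \rho_0\ge1,\qquad |\rho_l|\le\frac{A_0}{m^2}\quad(l\ge1).
\end{equation}

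For a real vector $\pi$ whose entries sum to one, define commuting operators
\[
 \cS_i^\pi u(x)=\sum_{l=0}^k\pi(l)\,\E\,u(x+\sigma_l\zeta e_i),\qquad \zeta\sim N(0,1).
\]
We have $\sum_lc_l\sigma_l^{2j}=0$ for $1\le j\le k-1$, and odd Gaussian moments vanish. Therefore $\cS_i^c$ fixes every polynomial of degree at most $k$ in $x_i$.

The vector $\rho$ cannot serve as a label distribution. In the sparse design it moves no coordinate, and in the dense design it has negative entries. We reach it along a line of usable distributions. Put $\tau=(k+1)A_0/m^2$ and
\begin{equation}\label{eq:pi}
 \pi_t(l)=\frac{(1/2-t)\rho_l+(t+\tau)/(k+1)}{1/2+\tau}.
\end{equation}
The entries sum to one for every $t$, and $\pi_{-\tau}=\rho$. For $t\in I_m$, \eqref{eq:weights} shows that $\pi_t$ is a probability vector with
\begin{equation}\label{eq:pi-bounds}
 \pi_t(0)\ge\frac1{k+1},\qquad \pi_t(l)\asymp t\quad(l\ge1).
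\end{equation}
Let $\lambda$ be the measure of Lemma~\ref{lem:extrapolation} for this $\tau$.

\begin{lemma}[Products of signed averages]\label{lem:product}
Let $u$ be a continuous function of order $m$ with polynomial growth. For every set $A$ of coordinates,
\[
 \prod_{j\in A}\cS_j^\rho\,u=\int\prod_{j\in A}\cS_j^{\pi_t}\,u\ \lambda(dt).
\]
In particular, $\norm{\prod_{j\in A}\cS_j^\rho u}_\infty\lesssim\norm u_\infty$.
\end{lemma}

\begin{proof}
The operator $\cS_j^{\pi_t}$ is affine in $t$ and fixes functions that do not depend on $x_j$. At most $m$ factors therefore act on each term $u_S$. Hence $\prod_{j\in A}\cS_j^{\pi_t}u(x)$ is a polynomial of degree at most $m$ in $t$, and Lemma~\ref{lem:extrapolation} applies. For $t\in I_m$, the product is an average against a probability measure, which gives the bound.
\end{proof}

\subsection{The gradient estimator}

Draw $t$ from $|\lambda|/\norm\lambda$, and let $\varsigma(t)=d\lambda/d|\lambda|\in\{-1,1\}$. Given $t$, draw independent labels $l_1,\dots,l_d$ from $\pi_t$ and an independent $\zeta\sim N(0,I_d)$. Set
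\[
 Z_i=\sigma_{l_i}\zeta_i,\qquad V_i=\frac{c_{l_i}\zeta_i}{\pi_t(l_i)\,\sigma_{l_i}},
\]
with $V_i=0$ when $\sigma_{l_i}=0$. Using two queries, form
\begin{equation}\label{eq:estimator}
 \widehat g_h(x)=\varsigma(t)\norm\lambda\,\frac{Y(x+Z)-Y(x-Z)}2\,V.
\end{equation}

\begin{proposition}[Bias and second moment]\label{prop:estimator}
Let $f\in C^k$ have order $m\le\sqrt d$ and $[f]_\beta\le1$. Suppose that, at the point $x$,
\begin{equation}\label{eq:GL}
 \tfrac12\norm{\nabla f(x+y)+\nabla f(x-y)}\le G+L\norm y\qquad(y\in\R^d).
\end{equation}
Then
\begin{align}
 \norm{\E\widehat g_h(x)-\nabla f(x)}&\lesssim bh^{\beta-1},\label{eq:bias}\\
 \E\norm{\widehat g_h(x)}^2&\lesssim\frac{m^2d}{h^2}\bigl(1+G^2h^2+L^2nh^4\bigr).\label{eq:moment}
\end{align}
\end{proposition}

\begin{proof}
The bound on $[f]_\beta$ gives polynomial growth of $f$ and its first $k$ derivatives, so all expectations below exist. By symmetry and Gaussian integration by parts,
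\[
 \E\left[\frac{Y(x+Z)-Y(x-Z)}2V_i\,\middle|\,t\right]
 =\E[f(x+Z)V_i\mid t]
 =\prod_{j\ne i}\cS_j^{\pi_t}\,\cS_i^c\,\partial_if(x).
\]
The function $\cS_i^c\partial_if$ has order $m$, so Lemma~\ref{lem:product} gives
\begin{equation}\label{eq:mean}
 \E\,\widehat g_h(x)_i=\prod_{j\ne i}\cS_j^\rho\,\cS_i^c\,\partial_if(x).
\end{equation}

\emph{Bias of the sparse design.} Here $\cS_j^\rho$ is the identity. Expand $\partial_if$ in $x_i$ to degree $k-1$. The operator $\cS_i^c$ fixes the Taylor polynomial, and the remainder contributes $O(\sum_l|c_l|\sigma_l^{\beta-1})=O(h^{\beta-1})$. Summing squares over the coordinates gives bias $O(\sqrt d\,h^{\beta-1})$.

\emph{Bias of the dense design.} Now $\rho=c$, so the bias in \eqref{eq:mean} equals $\nabla W(x)$, where
\[
 W=\prod_{j=1}^d\cS_j^c\,f-f=\sum_{i=1}^d\ \prod_{j<i}\cS_j^c\,(\cS_i^cf-f).
\]
Expansion in $x_i$ to degree $k$, together with \eqref{eq:weights}, yields
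\[
 \norm{\cS_i^cf-f}_\infty\lesssim\sum_l|c_l|\sigma_l^\beta\lesssim\left(\frac hm\right)^\beta+\frac{h^\beta}{m^2}\lesssim\frac{h^\beta}{m^2}.
\]
Each of these differences has order $m$. Lemma~\ref{lem:product} therefore gives $\norm W_\infty\lesssim nh^\beta$.

Next fix $y$ and unit vectors $v_1,\dots,v_k$. The function
$(D^kf(\cdot+y)-D^kf(\cdot))[v_1,\dots,v_k]$
has order $m$ and is bounded by $\norm y^\alpha$. The operators $\cS_j^c$ commute with derivatives and translations, so the same lemma shows that $[W]_\beta\lesssim1$.

For any $u\in C^k$, unit vector $v$, radius $R>0$ and $1\le j\le k$, we have the Landau--Kolmogorov inequality
\begin{equation}\label{eq:landau}
 |D^ju(x)[v,\dots,v]|\lesssim R^{-j}\sup_{|y|\le R}|u(x+yv)|+R^{\beta-j}[u]_\beta.
\end{equation}
It follows by bounding the Taylor polynomial of $y\mapsto u(x+yv)$ on $[-R,R]$ and using equivalence of norms on polynomials of degree $k$. Taking $u=W$, $j=1$ and $R=n^{1/\beta}h$ gives $\norm{\nabla W(x)}\lesssim n^ph^{\beta-1}$. This proves \eqref{eq:bias} for both designs.

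\emph{Second moment.} Condition on $t$. From \eqref{eq:pi-bounds} and $t\ge1/(4m^2)$,
\[
 \E V_i^2\lesssim\frac{m^2}{h^2},\qquad
 \E V_i^4\lesssim\frac{m^6}{h^4},\qquad
 \E Z_i^2\lesssim th^2,\qquad
 \E Z_i^4\lesssim th^4.
\]
The coordinates are independent, $m^2\le d$, and $dt\ge1/4$. Consequently,
\begin{equation}\label{eq:fourth}
 (\E\norm V^4)^{1/2}\lesssim\frac{m^2d}{h^2},\qquad (\E\norm Z^4)^{1/2}\lesssim dth^2.
\end{equation}
Let $\Delta=(f(x+Z)-f(x-Z))/2$. Given the labels, $\Delta$ is odd in $\zeta$ and has mean zero. The Gaussian Poincar\'e inequality, applied to $\Delta^2$ and to $\Delta$, gives
\[
 \E_\zeta\Delta^4\le4\,\E_\zeta\bigl[\Delta^2\norm{\nabla_\zeta\Delta}^2\bigr]+\bigl(\E_\zeta\norm{\nabla_\zeta\Delta}^2\bigr)^2,
\]
and hence $\E_\zeta\Delta^4\le18\,\E_\zeta\norm{\nabla_\zeta\Delta}^4$. By \eqref{eq:GL}, $\norm{\nabla_\zeta\Delta}\lesssim h(G+L\norm Z)$. Averaging over the labels, we obtain
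\[
 (\E\Delta^4)^{1/2}\lesssim G^2h^2+L^2dth^4.
\]
The conditional second moment of the estimator is $\norm\lambda^2\,\E[(\Delta^2+1/2)\norm V^2]$. By Cauchy--Schwarz and \eqref{eq:fourth}, it is at most a constant times
$m^2dh^{-2}(1+G^2h^2+L^2dth^4)$.
Lemma~\ref{lem:extrapolation} gives $\E t\lesssim m^{-2}$, because $\norm\lambda\ge\int d\lambda=1$. Averaging over $t$ proves \eqref{eq:moment}.
\end{proof}

\subsection{From gradients to optimization}

We use the following result of \citet[Lemma~D.2]{zhang2026}.

\begin{lemma}[Biased stochastic gradient descent]\label{lem:sgd}
Let $f$ be $1$-strongly convex with minimizer in $\Ball$. Start from $x_1=0$ and set $x_{j+1}=\Pi_{\Ball}(x_j-4g_j/(j+1))$. Suppose that, conditionally on the past, $g_j$ estimates $\nabla f(x_j)$ with bias of norm at most $B$ and has second moment at most $M$. Then $\overline x_N=\frac2{N(N+1)}\sum_{j=1}^Njx_j$ satisfies
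\[
 \E\bigl[f(\overline x_N)-\min f\bigr]\le B^2+\frac{4M}{N+1}.
\]
\end{lemma}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:gradient}]
If $T<2D$, then $r_T\ge1/2$. Returning zero gives objective error at most $3/2$ and squared gradient error at most one. We may therefore assume $T\ge2D$, in which case $h_*\le b^{-1/(\beta-1)}\le1$.

Run Lemma~\ref{lem:sgd} for $N=\lfloor T/2\rfloor$ steps with $g_j=\widehat g_h(x_j)$ and $h\le1$. For $f\in\cF_{\beta,m}(d)$ and $x\in\Ball$, we have $\norm{\nabla f(x)}\le6$, so \eqref{eq:GL} holds with $(G,L)=(6,3)$. For $f\in\cF^\circ_{\beta,m}(d)$, the gradient of the quadratic part is affine. The symmetrized gradient then differs from $\nabla f(x)$ by at most two, and we may take $(G,L)=(8,0)$. In both cases,
\begin{equation}\label{eq:tradeoff}
 \E\bigl[f(\overline x_N)-\min f\bigr]\lesssim b^2h^{2\beta-2}+\frac{m^2d}{Th^2}\bigl(1+L^2nh^4\bigr).
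\end{equation}
When $L=0$, the choice $h=h_*$ gives $O(r_T)$ by \eqref{eq:relations}. When $L=3$, take $h=\min\{h_*,n^{-1/4}\}$. The right side becomes
\[
 O\bigl(r_T+m^2d\sqrt n/T\bigr)=O\bigl(r_T+m\,d^{3/2}/T\bigr),
\]
and the second term is unnecessary whenever $h_*\le n^{-1/4}$.

Recall that $b\ge\sqrt n$. If $\beta\le3$, then $h_*\le b^{-1/(\beta-1)}\le n^{-1/4}$. For general $\beta$, we have $h_*^{2\beta}\le d^2/(n^2T)$, so $T\ge d^2n^{\beta/2-2}$ suffices. This threshold is at most $d^{\max\{2,\beta/2\}}$, which completes the proof of Theorem~\ref{thm:main}.

For Theorem~\ref{thm:gradient}, condition \eqref{eq:GL} holds with $(G,L)=(1,0)$. The average of $N$ independent copies of $\widehat g_{h_*}(0)$ has mean squared error $O(b^2h_*^{2\beta-2}+m^2d/(Th_*^2))=O(r_T)$.
\end{proof}

\section{Scope, boundaries, and interpretation}\label{sec:scope}

\paragraph{The improvement extends beyond strong convexity.}
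The estimator replaces $d^2$ by $D$ in the convex bound of \citet{bach2016} and in the stationarity bound of \citet{akhavan2024}, for Lipschitz objectives of order $m$. We do not claim that these two rates are optimal.

\begin{proposition}\label{prop:extensions}
Let $m\le\sqrt d$, $T\ge2D$ and $f\in\cG_{\beta,m}(d)$. If $f$ is convex, $T$ queries suffice to find $\widehat x\in\Ball$ with
\[
 \E f(\widehat x)-\min_{\Ball}f\lesssim(D/T)^{\frac{\beta-1}{2\beta}}.
\]
If instead $f(0)-\inf f\le1$, they suffice to find $\widehat x$ with
\[
 \E\norm{\nabla f(\widehat x)}^2\lesssim(D/T)^{\frac{\beta-1}{2\beta-1}}.
\]
\end{proposition}

\begin{proof}
For $\delta\in(0,1]$, take $h=\delta b^{-1/(\beta-1)}$. At every point, Proposition~\ref{prop:estimator} gives a bias bound $B\lesssim\delta^{\beta-1}$ and a second-moment bound $M\asymp D/\delta^2$. Perform $N=\lfloor T/2\rfloor$ gradient steps from zero with step size $\eta=(MN)^{-1/2}$.

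In the convex case, project onto $\Ball$ and average the iterates. Telescoping the squared distance to a minimizer bounds the error by $2B+1/(2\eta N)+\eta M/2$. Choose $\delta=(D/T)^{1/(2\beta)}$.

In the second case, \eqref{eq:landau} applied to $f-f(x)$ with $R=1$ gives $\norm{\nabla^2f}\lesssim1$. The unprojected iterates therefore satisfy
\[
 \E f(x_{j+1})\le\E f(x_j)-\frac\eta2\E\norm{\nabla f(x_j)}^2+\frac\eta2B^2+C_\beta\eta^2M.
\]
A uniformly chosen iterate has expected squared gradient $O(B^2+\sqrt{M/N})$. Choose $\delta=(D/T)^{1/(4\beta-2)}$.
\end{proof}

\paragraph{The observed function need not have order exactly $m$.}
Let $m\le\sqrt d$, and suppose that the oracle returns noisy values of $f+e$, where $e$ is any measurable function with $\norm e_\infty^2\le d/T$. The upper bounds in Theorem~\ref{thm:main} for minimizing $f$ remain valid. Indeed, given $t$, the $V_i$ are independent and centered, so $\E\langle v,V\rangle^2\lesssim m^2/h^2$ for every unit vector $v$. The additional squared bias is thus $O(m^2d/(Th^2))$, a term already present in \eqref{eq:tradeoff}. Since $\norm e_\infty\le1$ when $T\ge2D$, the second-moment bound changes only by a constant.

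\paragraph{One range of budgets remains open.}
On the full class $\cF_{\beta,m}(d)$ with $\beta>3$, the bounds in \eqref{eq:main} can differ when $T<d^{\max\{2,\beta/2\}}$. In that range the optimal perturbations can be long enough for the variation of the objective to exceed the observation noise. We do not know whether an additional term is necessary there. The gap does not affect the threshold $m\asymp\sqrt d$ in Corollary~\ref{cor:query}.

\paragraph{What is assumed about the decomposition.}
The algorithm uses $\beta$, the coordinate system, and an upper bound on $m$. Smoothness and convexity are imposed only on the sum, so individual terms may be large or nonconvex. The hard functions may use all subsets of size at most $m$. Classes with few terms, or with separate bounds on the terms, could have smaller minimax error.

\section{Conclusion}

The additive rate and the quadratic dimension cost of highly smooth strongly convex optimization are the endpoints of the three-regime formula \eqref{eq:D}. Under the conditions of Theorem~\ref{thm:main}, interactions of bounded order cost only a constant factor, while the full quadratic cost appears at order $\sqrt d$. Both sides of the proof reflect the resolution $1/m^2$ of a degree-$m$ polynomial near the end of an interval. An algorithm can extrapolate across that distance, and a hard objective can hide its gradient within it.

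\begin{thebibliography}{99}
\small

\bibitem[Akhavan et~al.(2020)]{akhavan2020}
A.~Akhavan, M.~Pontil, and A.~B. Tsybakov.
Exploiting higher order smoothness in derivative-free optimization and continuous bandits.
\emph{NeurIPS}, 2020.

\bibitem[Akhavan et~al.(2024)]{akhavan2024}
A.~Akhavan, E.~Chzhen, M.~Pontil, and A.~B. Tsybakov.
Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm.
\emph{Journal of Machine Learning Research}, 25, 2024.

\bibitem[Akhavan and Tsybakov(2025)]{akhavan2025additive}
A.~Akhavan and A.~B. Tsybakov.
Gradient-free stochastic optimization for additive models.
Preprint, 2025.

\bibitem[Bach and Perchet(2016)]{bach2016}
F.~Bach and V.~Perchet.
Highly-smooth zero-th order online optimization.
\emph{COLT}, 2016.

\bibitem[Beals et~al.(2001)]{beals2001}
R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca, and R.~de~Wolf.
Quantum lower bounds by polynomials.
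\emph{Journal of the ACM}, 48, 2001.

\bibitem[Colson and Toint(2005)]{colson2005}
B.~Colson and Ph.~L. Toint.
Optimizing partially separable functions without derivatives.
\emph{Optimization Methods and Software}, 20, 2005.

\bibitem[Cook and Stefanski(1994)]{cook1994}
J.~R. Cook and L.~A. Stefanski.
Simulation-extrapolation estimation in parametric measurement error models.
\emph{Journal of the American Statistical Association}, 89, 1994.

\bibitem[Cortez et~al.(2022)]{cortez2022}
M.~Cortez, M.~Eichhorn, and C.~L. Yu.
Staggered rollout designs enable causal inference under interference without network knowledge.
\emph{NeurIPS}, 2022.

\bibitem[Fabian(1967)]{fabian1967}
V.~Fabian.
Stochastic approximation of minima with improved asymptotic speed.
\emph{Annals of Mathematical Statistics}, 38, 1967.

\bibitem[Griewank and Toint(1982)]{griewank1982}
A.~Griewank and Ph.~L. Toint.
On the unconstrained optimization of partially separable functions.
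In \emph{Nonlinear Optimization 1981}. Academic Press, 1982.

\bibitem[Kothari and O'Donnell(2023)]{kothari2023}
R.~Kothari and R.~O'Donnell.
Mean estimation when you have the source code; or, quantum Monte Carlo methods.
\emph{SODA}, 2023.

\bibitem[Loginov et~al.(2026)]{loginov2026}
T.~Loginov, D.~Dvinskikh, N.~Tupitsa, O.~Osmanov, Y.~Dorn, and A.~Gasnikov.
Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions.
arXiv:2610.05517, 2026.

\bibitem[Nisan and Szegedy(1994)]{nisan1994}
N.~Nisan and M.~Szegedy.
On the degree of Boolean functions as real polynomials.
\emph{Computational Complexity}, 4, 1994.

\bibitem[Polyak and Tsybakov(1990)]{polyak1990}
B.~T. Polyak and A.~B. Tsybakov.
Optimal order of accuracy of search algorithms in stochastic optimization.
\emph{Problems of Information Transmission}, 26, 1990.

\bibitem[Richt\'arik and Tak\'a\v{c}(2016)]{richtarik2016}
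P.~Richt\'arik and M.~Tak\'a\v{c}.
Parallel coordinate descent methods for big data optimization.
\emph{Mathematical Programming}, 156, 2016.

\bibitem[Stone(1994)]{stone1994}
C.~J. Stone.
The use of polynomial splines and their tensor products in multivariate function estimation.
\emph{Annals of Statistics}, 22, 1994.

\bibitem[Tsybakov(2009)]{tsybakov2009}
A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}.
Springer, 2009.

\bibitem[Wang et~al.(2018)]{wang2018}
Y.~Wang, S.~Du, S.~Balakrishnan, and A.~Singh.
Stochastic zeroth-order optimization in high dimensions.
\emph{AISTATS}, 2018.

\bibitem[Yu et~al.(2024)]{yu2024}
Q.~Yu, Y.~Wang, B.~Huang, Q.~Lei, and J.~D. Lee.
Stochastic zeroth-order optimization under strongly convexity and Lipschitz Hessian: minimax sample complexity.
\emph{NeurIPS}, 2024.

\bibitem[Zhang et~al.(2026)]{zhang2026}
H.~Zhang, W.~Wu, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin.
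Sharp minimax rates for highly smooth strongly convex zeroth-order optimization.
arXiv:2610.00276, 2026.

\end{thebibliography}

\appendix

\section{Localized kernels and stable extrapolation}\label{app:kernel}

Both the estimator and the hard function rely on the following standard estimate.

\begin{lemma}\label{lem:kernel}
Let $\phi\in C^\infty(\R)$ be supported in $[-1,1]$, and let $L\ge1$. Put
\[
 J(\theta)=\frac1{2\pi}\sum_{j\in\mathbb Z}\phi(j/L)e^{-\ii j\theta}.
\]
Then $\int_{-\pi}^\pi J(\theta)e^{\ii j\theta}\,d\theta=\phi(j/L)$ for every integer $j$. For every integer $K\ge0$,
\[
 \int_{-\pi}^\pi|J(\theta)|(1+L|\theta|)^K\,d\theta\le C_K\norm\phi_{C^{K+2}}.
\]
\end{lemma}

\begin{proof}
The first identity is orthogonality. Let $q=K+2$. The coefficients of $(1-e^{-\ii\theta})^qJ(\theta)$ are $q$th differences of those of $J$. There are $O_q(L)$ nonzero ones, each of size $O_q(L^{-q}\norm\phi_{C^q})$. We also have $|J|\le L\norm\phi_\infty$, and $|1-e^{-\ii\theta}|\ge2|\theta|/\pi$ on $[-\pi,\pi]$. Hence $|J(\theta)|\le C_q\norm\phi_{C^q}L(1+L|\theta|)^{-q}$, and the claim follows by integration.
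\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extrapolation}]
The function
\[
 t(\theta)=\frac1{4m^2}+\frac{1-\cos\theta}8
\]
maps the real line into $I_m$. Choose $y>0$ with $\cosh y=1+2/m^2+8\tau$. Then $t(\ii y)=-\tau$, and $\cosh y\ge1+y^2/2$ gives $my\le\sqrt{4+16A}$.

If $\deg P\le m$, then $P(t(\theta))=\sum_{|j|\le m}a_je^{\ii j\theta}$ with $a_j=a_{-j}$. Evaluation at $\theta=\ii y$ gives $P(-\tau)=\sum_ja_j\cosh(jy)$. Apply Lemma~\ref{lem:kernel} with
\[
 L=2m,\qquad \phi(v)=\chi(v)\cosh(2myv).
\]
The derivatives of $\phi$ are bounded in terms of $A$, and $J$ is real because $\phi$ is even. Since $\phi(j/L)=\cosh(jy)$ for $|j|\le m$,
\[
 \int_{-\pi}^\pi P(t(\theta))J(\theta)\,d\theta=P(-\tau).
\]
Let $\lambda$ be the image of $J(\theta)\,d\theta$ under $t(\cdot)$. The weighted bound follows from $1+m^2t(\theta)\le2(1+L|\theta|)^2$.
\end{proof}

\section{The localized profile}\label{app:profile}

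\begin{proof}[Proof of Lemma~\ref{lem:profile}]
Permutation invariance is clear from \eqref{eq:Gamma}.

\medskip\noindent\emph{Step 1: interaction order.}
At $w=0$ we have $z=\ii m$ and $m^2+z^2=0$. Thus
\[
 \Gamma_w(x)=\ii m\Bigl(1+\sum_{j\ge1}A_j(x)w^j\Bigr),
\]
where each $A_j$ is a sum of functions of one coordinate. Inverting the power series expresses $\Phi_j$ as a linear combination of products of at most $j$ of the functions $A_l$. Hence $\Phi_j$ has order $j$, and $F$ has order $m$.

\medskip\noindent\emph{Step 2: an integral representation.}
Let $J$ be the kernel of Lemma~\ref{lem:kernel} with $\phi=\chi$ and $L=m+1$. Put $w(\theta)=e^{-1/m+\ii\theta}$. The series in \eqref{eq:profile} converges uniformly on this circle, so
\begin{equation}\label{eq:representation}
 F(x)=\Re\int_{-\pi}^\pi\frac{J(\theta)}{\Gamma_{w(\theta)}(x)}\,d\theta.
\end{equation}
In particular, $F$ is smooth. Write $X\lesssim_\theta Y$ if $X\le C(1+m|\theta|)^CY$ for some $C$ depending only on $\beta$. By Lemma~\ref{lem:kernel}, such factors integrate against $|J|$ to constants. It therefore suffices to prove \eqref{eq:F-smooth} for $1/\Gamma$, where $\Gamma=\Gamma_{w(\theta)}$, with $\lesssim_\theta$ in place of $\lesssim$.

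\medskip\noindent\emph{Step 3: the denominator.}
On the circle $w=w(\theta)$,
\[
 \Im z=\frac{m(1-|w|^2)}{|1+w|^2}\ge\frac{m(1-e^{-2/m})}4\ge\frac15.
\]
Also $m|1-w|\le1+m|\theta|$. We have $|1+w|\ge1$ for $|\theta|\le\pi/2$, and $|1+w|\ge1/(2m)$ for all $\theta$. It follows that $|z|\le2(1+m|\theta|)^2$, and hence
\begin{equation}\label{eq:z}
 |z|\lesssim_\theta1,\qquad \frac{|m^2+z^2|}d\lesssim_\theta\frac1n.
\end{equation}
As a real quadratic form in $(1,y)$, the expression $|1-zy|^2$ has trace $1+|z|^2$ and determinant $(\Im z)^2$. Therefore
\begin{equation}\label{eq:denominator}
 1+y^2\lesssim_\theta|1\pm zy|^2\lesssim_\theta1+y^2\qquad(y\in\R).
\end{equation}
Define
\[
 N(x)=\sum_{i=1}^d\frac{x_i^2}{1+x_i^2},\qquad H(x)=\max\left\{1,\frac{N(x)}n\right\}.
\]
The ratio $(1+m^2y^2)/(1+y^2)$ is at least one and at least $m^2y^2/(1+y^2)$. Thus \eqref{eq:positive} and \eqref{eq:denominator} imply
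\begin{equation}\label{eq:Gamma-lower}
 H(x)\lesssim_\theta\Im\Gamma(x)\le|\Gamma(x)|.
\end{equation}

\medskip\noindent\emph{Step 4: derivatives.}
The summand in \eqref{eq:Gamma} is $\psi(x_i)$, where
\[
 \psi(y)=\frac{1+\omega}2\,\frac y{1-zy}-\frac{1-\omega}2\,\frac y{1+zy},
 \qquad
 \psi'(y)=\frac{\omega(1+z^2y^2)+2zy}{(1-z^2y^2)^2}.
\]
For $j\ge1$, the $j$th derivative of $y/(1-zy)$ is $j!\,z^{j-1}(1-zy)^{-j-1}$. By \eqref{eq:z} and \eqref{eq:denominator},
\[
 |\psi'(y)|\lesssim_\theta\omega+\frac{|y|}{\sqrt{1+y^2}},\qquad
 |\psi^{(j)}(y)|\lesssim_\theta1\quad(2\le j\le k+1).
\]
For $j\ge2$, the tensor $D^j\Gamma$ is diagonal, so its operator norm is its largest entry in absolute value. Consequently,
\[
 \norm{D\Gamma}\lesssim_\theta\frac{b+\sqrt N}n,\qquad
 \norm{D^j\Gamma}\lesssim_\theta\frac1n\quad(2\le j\le k+1).
\]
Since $\sqrt N/H\le\sqrt n\le b$, inequality \eqref{eq:Gamma-lower} gives
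\begin{equation}\label{eq:ratios}
 \frac1{|\Gamma|}\lesssim_\theta1,\qquad
 \frac{\norm{D\Gamma}}{|\Gamma|}\lesssim_\theta\frac bn,\qquad
 \frac{\norm{D^j\Gamma}}{|\Gamma|}\lesssim_\theta\frac1n\quad(2\le j\le k+1).
\end{equation}
By the chain rule, $D^j(1/\Gamma)$ is a sum of terms of the form
\begin{equation}\label{eq:terms}
 \frac1\Gamma\,\frac{D^{j_1}\Gamma}\Gamma\otimes\dots\otimes\frac{D^{j_r}\Gamma}\Gamma,
 \qquad j_1+\dots+j_r=j,\quad j_1,\dots,j_r\ge1,
\end{equation}
up to permutations of the arguments. The number of terms and their coefficients depend only on $j$. For $j=1,2$, we obtain
\[
 \norm{D(1/\Gamma)}\lesssim_\theta\frac bn,\qquad
 \norm{D^2(1/\Gamma)}\lesssim_\theta\frac{b^2}{n^2}+\frac1n\le\frac{2b^2}{n^2}.
\]

For the H\"older bound, put $\kappa=n^{-1/\beta}\le1$. We have $b/n\le\kappa$, and $1/n=\kappa^\beta\le\kappa^j$ for $j\le k$. Thus \eqref{eq:ratios} gives $\norm{D^j\Gamma}/|\Gamma|\lesssim_\theta\kappa^j$ for $1\le j\le k$. A map bounded by $M_0$ with Lipschitz constant $M_1$ has $\alpha$-H\"older constant at most $2M_0^{1-\alpha}M_1^\alpha$. We apply this to each term \eqref{eq:terms} with $j=k$.
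\begin{itemize}
\item If $r\ge2$, every $j_l$ is at most $k-1$. The term is $\lesssim_\theta\kappa^k$. Its derivative involves derivatives of $\Gamma$ of order at most $k$, and so is $\lesssim_\theta\kappa^{k+1}$. Its H\"older constant is therefore $\lesssim_\theta\kappa^{k+\alpha}=1/n$.
\item If $r=1$, the term is $\Gamma^{-2}D^k\Gamma$. Since $k\ge2$ and $b/n\le1$, both this term and its derivative are $\lesssim_\theta1/n$. The same bound holds for its H\"older constant.
\end{itemize}
Hence $[1/\Gamma]_\beta\lesssim_\theta1/n$. Integration in \eqref{eq:representation} proves \eqref{eq:F-smooth}.

\medskip\noindent\emph{Step 5: the gradient at the origin.}
We have $\Gamma_w(0)=z$ and $\psi'(0)=\omega$. Therefore
\[
 \partial_i\frac1{\Gamma_w}(0)=-\frac\omega d\left(1+\frac{m^2}{z^2}\right)
 =\frac{4\omega}d\,\frac w{(1-w)^2}=\frac{4\omega}d\sum_{j\ge1}jw^j.
\]
All coefficients are positive. Substitution in \eqref{eq:representation} gives
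\[
 \partial_iF(0)=\frac{4\omega}d\sum_{j=1}^m\chi\!\left(\frac j{m+1}\right)e^{-j/m}j
 \ge\frac{4\omega}{ed}\sum_{1\le j\le(m+1)/2}j\gtrsim\frac{\omega m^2}d=\frac\omega n.
\]
Since $\omega\sqrt d=b$, this proves \eqref{eq:F-slope}.

\medskip\noindent\emph{Step 6: neighboring signals.}
Reversing a sign leaves $N$ and $H$ unchanged, while
\[
 \Gamma(x)-\Gamma(x^{(i)})=\frac{m^2+z^2}d\,\frac{2\omega x_i}{1-z^2x_i^2}.
\]
Apply \eqref{eq:z} and \eqref{eq:denominator} to this difference, and \eqref{eq:Gamma-lower} at both points. After integration in \eqref{eq:representation}, we get
\[
 |F(x)-F(x^{(i)})|\lesssim\frac\omega{nH(x)^2}\,\frac{|x_i|}{1+x_i^2}.
\]
Summing the squares and using $N\le nH$ yields
\[
 \sum_{i=1}^d\bigl(F(x)-F(x^{(i)})\bigr)^2\lesssim\frac{\omega^2N(x)}{n^2H(x)^4}\le\frac{\omega^2}n=\frac{b^2}{nd},
\]
which is \eqref{eq:F-flip}.
\end{proof}

\end{document}
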